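\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rej}{\mathcal{R}}
\newcommand{\Hnull}{\mathcal{H}_0}
\newcommand{\Md}{\mathcal{M}_\delta}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{specif}{Specification}
\newtheorem{example}{Example}

\begin{document}

\begin{flushleft}
{\Large\textbf{The price of honesty: complete class theorems for cross-weighted multiple testing}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Summary}
Cross-weighting learns the weight of each hypothesis from the p-values outside its own fold. This restriction, called honesty, suffices for finite-sample error control when $K$ folds are independent and dependence within folds is arbitrary. We prove a converse, and determine what honesty costs in comparison with all valid procedures. Every deterministic procedure that controls the family-wise error rate at level $\alpha$ is dominated by a cross-weighted Bonferroni procedure at level about $K\alpha$. The domination holds in finite samples, hypothesis by hypothesis, and in all sparse two-groups models at once. A corresponding theorem holds for the false discovery rate (FDR). The case $K=1$ shows that weights cannot be learned under arbitrary dependence. For the FDR, the factor $K$ disappears when the folds carry independent effects, but in general it is sharp: we construct valid procedures that learn from their own fold. If $K>1/\alpha$, they can have power near one where cross-weighting makes a discovery with probability at most about $\alpha$. Finally, for $m$ independent tests with of order $m$ signals, honesty is asymptotically free if $\sqrt m\ll K\ll m$ and can cost almost all power if $K\ll\sqrt m$.

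\medskip
\noindent\textbf{Keywords:} Arbitrary dependence, Complete class, Cross-fitting, False Discovery Rate, Independent Hypothesis Weighting

\section{Introduction}
An analyst who screens $m$ hypotheses usually knows more about them than their p-values $P_1,\dots,P_m$. Independent Hypothesis Weighting (IHW) \citep{IH} turns such covariates into power. It splits the hypotheses into folds $I_1,\dots,I_K$ and applies the rule
\begin{equation}\label{eq:rule}
\text{Reject hypothesis } i\in I_\ell \iff P_i\le \hat t\cdot W_i(P_{-\ell}),
\end{equation}
where the weight $W_i$ is learned from the covariates and from $P_{-\ell}$, the p-values outside fold $\ell$. Such weights are called \emph{honest}. If the folds are independent, honesty yields control of the family-wise error rate (FWER) and of the FDR, whatever the dependence within folds.

To see what honesty forbids, suppose that the hypotheses form 100 groups and that one group holds all the signal. A glance at the p-value histograms identifies this group. Under rule~\eqref{eq:rule}, however, the evidence must come from another fold. If there is no independent fold, the observation cannot be used at all. Is this a limitation of cross-weighting, or of the problem?

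\subsection{What honesty costs}
We compare cross-weighting with \emph{all} procedures that give the same guarantee. Competitors need not be monotone, symmetric or based on weights. Power is compared in two-groups models in which each hypothesis is an alternative with probability at most $\delta$, and the covariates may act on these models in any way. There are four findings.
\begin{enumerate}[nosep]
\item \textbf{Honesty is necessary.} Each competitor at level $\alpha$ is matched, in all of these models simultaneously, by one cross-weighted procedure at level about $K\alpha$ (Theorems~\ref{thm:fwer} and~\ref{thm:fdr}). For $K=1$, the weights of this procedure are fixed in advance.
\item \textbf{Fold-specific structure cannot be learned.} If the folds carry independent effects, then no competitor beats the weights obtained by averaging these effects out. There is no factor $K$ in this statement (Theorem~\ref{thm:hier}).
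\item \textbf{In general, the price for the FDR is exactly $K$.} Cross-weighting uses only part of the independence assumption. We construct a procedure that uses the rest and gains the full factor (Theorem~\ref{thm:sharp}).
\item \textbf{Under independence, the critical number of folds is $\sqrt m$} (Theorems~\ref{thm:many} and~\ref{thm:few}).
\end{enumerate}

\subsection{Related work}
Optimality results for weighting typically compare weighted procedures with each other \citep{RW,Durand}. \citet{IH} show that cross-weighting asymptotically matches in-sample weighting when the learned weights converge. \citet{NF} control the FDR under a dependency graph by making each decision blind to neighbouring p-values. They identify the most liberal procedure that meets their conditions, and note that the conditions are not necessary. These results do not bound what an unrestricted procedure can achieve.

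Unrestricted procedures can be represented through closed testing \citep{GHS}, e-closure \citep{Xu} or compound e-values \citep{IWR}. These representations involve one test per intersection hypothesis, or e-values that may depend on all the data, so they leave open whether weights can be learned. \citet{SW} find a complete class for FDR control with arbitrarily dependent e-values, and point out that they have no corresponding admissibility results for p-values. \citet{VWW} describe admissible global tests under arbitrary dependence by calibrators applied to individual p-values, and our duality argument is of the same kind as theirs. The new step is to draw the \emph{set of nulls} at random, from a law that is the same in every model. This collapses exponentially many intersection tests into one weight per hypothesis.

\subsection{Outline}
Section~\ref{sec:setup} sets up the comparison. Section~\ref{sec:necessary} shows that honesty is necessary, and Section~\ref{sec:sharp} shows that the factor $K$ is sharp. Section~\ref{sec:indep} treats full independence. Sections~\ref{sec:further} and~\ref{sec:disc} give further connections and a discussion. Proofs not given in the main text are in the Supplement.

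\section{Cross-weighted rules and their competitors}\label{sec:setup}
The covariates are fixed, and every procedure may depend on them in any way, so we omit them from the notation. A procedure returns a set $\Rej\subset[m]$, possibly using independent randomization. Write $R=|\Rej|$, $R_\ell=|\Rej\cap I_\ell|$ and $V=|\Rej\cap\Hnull|$, where $\Hnull$ is the set of nulls. Then $\mathrm{FWER}=\PP[V\ge1]$, $\mathrm{FDP}=V/R$ and $\mathrm{FDR}=\EE[\mathrm{FDP}]$, with $0/0=0$.

\begin{assumption}[Independent folds]\label{as:ind}
The vectors $(P_i)_{i\in I_\ell}$, $\ell\in[K]$, are independent. Each null p-value is super-uniform: $\PP[P_i\le t]\le t$ for $t\in[0,1]$.
\end{assumption}

This is Assumption 2 of \citet{IH} with deterministic covariates. It places no restriction on the dependence within a fold or on the laws of the alternatives. Their proofs under dependence use only the following consequence.

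\begin{assumption}[Conditional validity]\label{as:cond}
For $i\in\Hnull\cap I_\ell$, $P_i$ is super-uniform given $P_{-\ell}$.
\end{assumption}

It is convenient to work with thresholds in place of weights.

\begin{specif}[Honest thresholds]\label{sp:honest}
Thresholds $t_i\in[0,1]$ are honest if $t_i$ is a function of $P_{-\ell}$ for $i\in I_\ell$. They have fold budget $b$ if $\sum_{i\in I_\ell}t_i\le b$ for all $\ell$ and all data.
\end{specif}

Under Assumption~\ref{as:cond}, rejecting when $P_i\le t_i$ gives $\EE[V]\le Kb$. For equal folds, $b=\alpha/K$ corresponds to IHW-Bonferroni at level $\alpha$. The budget $b=\alpha r/K$ corresponds to the cross-weighted Benjamini--Hochberg (BH) procedure when it makes $r$ discoveries.

\begin{defn}[Benchmark models]
For $\delta\in(0,1)$, the class $\Md$ consists of all models in which the pairs $(H_i,P_i)$ are independent and $\pi_{0,i}:=\PP[H_i=0]\ge1-\delta$. Here $P_i$ is uniform if $H_i=0$ and has a non-increasing density if $H_i=1$. We write $f_i$ and $F_i$ for the marginal density and distribution function of $P_i$.
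\end{defn}

These are the conditional two-groups models of \citet{IH} with concave alternatives. Every hypothesis may have its own parameters. In Section~\ref{sec:necessary}, competitors see the p-values rounded up to a finite grid in $(0,1]$ that contains $1$. This spares us measurability arguments. The grid is arbitrary, and no bound depends on it.

\section{Honesty is necessary under dependence}\label{sec:necessary}
\subsection{FWER control}

\begin{thm}[Every FWER procedure is dominated by IHW-Bonferroni]\label{thm:fwer}
Let a deterministic procedure $\Rej$ control the FWER at level $\alpha<1$ under Assumption~\ref{as:ind}, and put $c=(1-\delta)(1-\alpha)$.
\begin{enumerate}[label=(\alph*),nosep]
\item There are honest thresholds $t_i$ with fold budget $\alpha/c$ such that, in every model in $\Md$,
\[
\PP[i\in\Rej\mid H_i]\le\PP[P_i\le t_i\mid H_i]\qquad\text{for all } i\in[m].
\]
\item Suppose also that $\alpha<1/4$ and that $\Rej$ is unchanged when any p-value above $\alpha$ is replaced by $1$. Then $\EE\sum_{i=1}^m t_i\le\alpha/\{c(1-2\alpha)\}$ in every model in $\Md$.
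\end{enumerate}
\end{thm}

The thresholds do not depend on the model, and the dominating rule controls the FWER at level $K\alpha/c$. For $K=1$ the thresholds are constants. Thus, whatever a procedure learns under arbitrary dependence, one fixed weighted Bonferroni procedure at level $\alpha/c$ is at least as powerful throughout $\Md$. The factor $1/(1-\delta)$ is the gain that Holm's procedure makes when the alternatives are overwhelming. Part (b) covers analyses that store only small p-values, such as the genetics application of \citet{IH}. There the factor $K$ only allows the budget to move between folds.

The proof shows the main idea of the paper in its simplest form.

\begin{proof}
\emph{A budget for each set of nulls.} Fix $\ell$, a value $y$ of $P_{-\ell}$ and a set $N\subset I_\ell$. For $i\in N$, call $x\in[0,1]^{I_\ell}$ a witness for $i$ if $i\in\Rej(x,y)$ and $x_j>\alpha$ for all $j\in N\setminus\{i\}$. Let $t_i^N(y)$ be the supremum of $x_i$ over all witnesses, or $0$ if there are none. We claim that
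\begin{equation}\label{eq:budget}
\textstyle\sum_{i\in N}t_i^N(y)\le\alpha.
\end{equation}
Otherwise there are witnesses $x^{(i)}$, for some of the $i\in N$, with $\sum_i x_i^{(i)}>\alpha$. Let $a>\alpha$ be the minimum of $1$ and all $x_j^{(i)}$ with $j\in N\setminus\{i\}$. Choose $q_i\in[0,x_i^{(i)}]$ with sum $Q\in(\alpha,a]$. Let fold $\ell$ equal $x^{(i)}$ with probability $q_i$, and $(1,\dots,1)$ otherwise. Hold the other folds at $y$, and set $\Hnull=N$.

Take $j\in N$. If $s<a$, the event $P_j\le s$ can occur only through $x^{(j)}$, so its probability is at most $q_j\ind(x_j^{(j)}\le s)\le s$. If $a\le s<1$, its probability is at most $Q\le s$. So Assumption~\ref{as:ind} holds, yet $\mathrm{FWER}\ge Q>\alpha$. This proves~\eqref{eq:budget}.

\emph{A random set of nulls.} Let $N$ contain each element of $I_\ell$ independently with probability $c$, and define $t_i(y)=\EE_N[t_i^{N\cup\{i\}}(y)]$. Then
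\begin{equation}\label{eq:avg}
c\sum_{i\in I_\ell}t_i(y)=\EE_N\sum_{i\in N}t_i^N(y)\le\alpha.
\end{equation}

\emph{Domination.} In a model in $\Md$ we have $f_j\ge1-\delta$. So the law of $P_j$ is a mixture that gives weight $c$ to the uniform law on $(\alpha,1]$. Let $N$ be the set of $j\in I_\ell$ drawn from this component. It has the law used above, whatever the model. If $i\in\Rej$, then the data are themselves a witness, and so $P_i\le t_i^{N\cup\{i\}}(P_{-\ell})$. Now $N\setminus\{i\}$, $P_{-\ell}$ and $(H_i,P_i)$ are independent, and the distribution function of $P_i$ given $H_i$ is concave. Jensen's inequality over $N$ gives (a).

\emph{Part (b).} Fix $p\in[0,1]^m$ and sets $N_\ell\subset\{j\in I_\ell:p_j>\alpha\}$. Put $B=\sum_\ell\sum_{i\in N_\ell}t_i^{N_\ell}(p_{-\ell})$. Independently across folds, let fold $\ell$ show a witness $x^{(i)}$ for $i\in N_\ell$ with probability $q_i\le x_i^{(i)}$, and show $(p_j)_{j\in I_\ell}$ otherwise. In either case, set all coordinates in $N_\ell$ other than the witnessed one to $1$. This does not change $\Rej$, and Assumption~\ref{as:ind} holds with $\Hnull=\bigcup_\ell N_\ell$.

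A null is rejected if exactly one fold shows a witness. This has probability at least $Q(1-Q)$, where $Q=\sum_iq_i$ can be any number in $[0,B)$. Hence $B$ is at most the smaller root of $Q(1-Q)=\alpha$, which is at most $\alpha/(1-2\alpha)$. Apply this to the data and to the random sets of the previous step. Since $N_\ell$ is independent of $P_{-\ell}$, \eqref{eq:avg} gives $\EE[B]=c\,\EE\sum_it_i$.
\end{proof}

\subsection{FDR control}
For the FDR, thresholds must grow with the number of discoveries. We encode this by a function $h_i$: hypothesis $i$ may join a list of $r$ discoveries if $h_i(P_i)\ge1/r$.

\begin{defn}[Cross-calibrated step-up procedure]\label{def:stepup}
Fix constants $\alpha_\ell\ge0$ with sum $\alpha$. Using only $P_{-\ell}$, choose a number $\beta_\ell\ge0$ and non-increasing calibrators $h_i:[0,1]\to[0,\infty)$, $i\in I_\ell$, such that
\[
\textstyle\beta_\ell+\sum_{i\in I_\ell}\int_0^1h_i\le\alpha_\ell.
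\]
Put $\beta=\sum_\ell\beta_\ell$ and $\Psi(r)=\beta+\sum_i\min\{h_i(P_i),1/r\}$. Let $\hat r$ be the largest $r\in[m]$ with $\Psi(r)\ge1$, and reject nothing if there is none. Start from $q_i=\min\{\hat rh_i(P_i),1\}$. Raise these numbers within $[0,1]$, by at most $\hat r\beta$ in total, so that $\sum_iq_i\ge\hat r$. Reject a random set of at least $\hat r$ hypotheses that contains $i$ with probability $q_i$.
\end{defn}

Such a set is obtained by laying intervals of lengths $q_i$ end to end and selecting those that meet $U+\mathbb Z$, with $U$ uniform. Under Assumption~\ref{as:cond},
\[
\mathrm{FDR}\le\EE\Big[\beta+\sum_{i\in\Hnull}h_i(P_i)\Big]\le\alpha.
\]
The cross-weighted Benjamini--Yekutieli procedure of \citet{IH} corresponds to $\beta=0$ and $h_i=1/k$ on $((k-1)w_i,kw_i]$ for $k\le m$, where $w_i=\alpha W_i/(m\sum_{k\le m}1/k)$. With this choice, Definition~\ref{def:stepup} makes all of its rejections.

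From now on, put
\begin{equation}\label{eq:kappa}
\pi=(1-\delta)(1-\sqrt\delta),\qquad\kappa=\frac{\pi}{2-\pi}=1-O(\sqrt\delta).
\end{equation}

\begin{thm}[Every FDR procedure has honest calibrators]\label{thm:fdr}
Let a possibly randomized procedure $\Rej$ control the FDR at level $\alpha$ under Assumption~\ref{as:ind}. Then there are $\beta_\ell$ and $h_i$ as in Definition~\ref{def:stepup}, with $\alpha_\ell=\alpha/\kappa$, for which the following holds in every model in $\Md$.
\begin{enumerate}[label=(\alph*),nosep]
\item For $i\in I_\ell$, let $\bar e_i=\EE[\ind(i\in\Rej)/R\mid P_i,P_{-\ell}]$. Then
\[
\textstyle\sum_{i\in I_\ell}\EE\big[(\bar e_i-h_i(P_i))_+\mid P_{-\ell}\big]\le\beta_\ell.
\]
\item For $\eta\in(0,1)$, divide all $\beta_\ell$ and $h_i$ by $1-\eta$. The resulting step-up procedure has level $K\alpha/\{\kappa(1-\eta)\}$. For all $r\in[m]$ and all $\rho_\ell\ge0$ with sum $1$, its number of discoveries $R^*$ satisfies
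\[
\PP[R^*<r]\le\frac{\zeta+\sqrt{K/r}}{\eta},\qquad
\zeta=\sum_{\ell=1}^K\EE\Big(\rho_\ell-\frac{R_\ell}{R}\ind(R\ge r)\Big)_+.
\]
\end{enumerate}
\end{thm}

For $K=1$ the calibrators are deterministic and $\zeta=\PP[R<r]$. So whenever a procedure that is valid under arbitrary dependence reliably makes many discoveries, a step-up procedure with fixed calibrators makes as many at nearly the same level. For $K\ge2$, $\zeta$ is small if, in addition, the shares $R_\ell/R$ of the folds are close to constants.

The intuition is that a fold can imitate any benchmark model while most of its hypotheses are null. It may also choose at random which model to imitate. The set of nulls has the same law for every choice, so the small null p-values need only be rare \emph{on average over the choice}. A procedure that follows the apparent signal of a fold therefore pays for every pattern that it would have followed.

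\subsection{Fold-specific effects}
The factor $K$ arises because the proof treats one fold at a time. If the folds carry independent effects, they can be treated together.

\begin{thm}[Fold-specific effects cannot be learned]\label{thm:hier}
Let $\Rej$ control the FDR at level $\alpha$ under Assumption~\ref{as:ind}. Draw the model from a prior on $\Md$ under which the vectors $(f_i)_{i\in I_\ell}$, $\ell\in[K]$, are independent. Let $\bar f_i$ be the prior mean of $f_i$. Then
\begin{equation}\label{eq:lfdr}
\EE\Big[\frac1R\sum_{i\in\Rej}\frac{1-\delta}{\bar f_i(P_i)}\Big]\le\frac\alpha\kappa.
\end{equation}
Moreover, put $\alpha'=\alpha/\{\kappa(1-\delta)\}$. For each $r$ there are constants $t_i$ with $\sum_it_i\le\alpha'r$ such that $\PP[i\in\Rej,\,R\le r]\le\PP[P_i\le t_i]$ for all $i$.
\end{thm}

Up to a factor between $1-\delta$ and $1$, the ratio in~\eqref{eq:lfdr} is the local false discovery rate of an analyst who sees $P_i$ and no other p-value. A valid procedure must satisfy this analyst, however informative the rest of the fold is.

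In a hierarchical model with a shared parameter and independent fold effects, the theorem applies conditionally on the shared parameter. If $R/r\to1$ in probability, it gives thresholds that depend only on this parameter, have total $(\alpha'+o(1))r$, and make $(1-o(1))r$ or more discoveries in expectation. Only the shared parameter is worth learning.

\begin{example}[One enriched group]
Let $K=1$, and let one of $G$ equal groups, chosen uniformly, hold all the signal. All p-values then have the same concave marginal distribution function $\bar F$. By Theorem~\ref{thm:hier} and Jensen's inequality,
\[
\EE[R\,\ind(R\le r)]\le m\bar F(\alpha'r/m).
\]
The right side is the expected number of p-values below the $r$-th critical value of \emph{unweighted} BH at level $\alpha'$. The glance at the histograms is thus of no use to any valid procedure. With two independent folds that each contain half of every group, each fold reveals the enriched group to the other, and the thresholds there can be $G$ times larger.
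\end{example}

\section{Improving on cross-weighting by a factor of $K$}\label{sec:sharp}
A procedure with FDR at most $\alpha$ under Assumption~\ref{as:ind} has FDR at most $K\alpha$ under Assumption~\ref{as:cond}. Indeed, conditioning on $P_{-\ell}$ and regarding the other folds as constant alternatives bounds the contribution of fold $\ell$ by $\alpha$. This bound, and with it the factor $K$ in Theorem~\ref{thm:fdr}, cannot be improved.

\begin{thm}[The factor $K$ is sharp]\label{thm:sharp}
Fix $K\ge2$, $\delta,\eta\in(0,1)$ and $\phi\in(0,1]$. There is a sequence of problems with $K$ equal folds, numbers $r\to\infty$, finite families of models in $\Md$ and deterministic procedures $\Rej$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Rej$ controls the FDR at level $\phi/K+\eta$ under Assumption~\ref{as:ind}.
\item In every model of the family, with probability tending to one, $\Rej$ makes exactly $r/K$ discoveries in each fold and finds at least a fraction $1-\eta$ of the alternatives.
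\item Let $\bar\PP$ be the average over the family. If any procedure controls the FDR at level $\alpha'$ under Assumption~\ref{as:cond}, then its number of discoveries $R'$ satisfies
\[
\phi\,\bar\PP[R'\ge r]\le\alpha'+\eta+o(1).
\]
If $\phi=1$, then even $\bar\PP[R'\ge1]\le\alpha'+\eta$.
\end{enumerate}
\end{thm}

Matching a competitor at level close to $\phi/K$ thus requires a level close to $\phi$. For $K>1/\alpha$ we may take $\phi=1$, and no level bounded away from one suffices. This applies to every method whose guarantee rests on conditioning on the other folds.

In the construction, each fold selects its most enriched group from its own p-values. The selections are accepted only if together they pass a checksum. Given the other selections, many groups pass, so cross-weighting learns almost nothing. But two \emph{independent} folds that both select at random almost never pass. Hence at most one fold can produce a spurious enrichment, and this fold accounts for only $1/K$ of the discoveries.

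\section{The number of folds under independence}\label{sec:indep}
If all p-values are independent, the analyst is free to choose the folds. Honesty can then be made free by using enough of them.

\begin{thm}[Many folds suffice]\label{thm:many}
Assign the hypotheses to $K$ folds independently and uniformly at random. For every procedure $\Rej$, $\alpha\in(0,1)$ and $r\ge1$, there are honest thresholds with fold budget $\alpha r/\{(1-\delta)K\}$ that have the following property. In every model in $\Md$ with $\sum_i(1-\pi_{0,i})\le n$ and $\PP[\mathrm{FDP}>\alpha]\le\gamma$,
\[
\sum_{i=1}^m\big(\PP[i\in\Rej,\,R\le r]-\PP[P_i\le t_i]\big)_+
\le C(n+r)\Big(\frac{\sqrt n}{K}+\sqrt{\frac Kr}+\gamma\Big),
\]
where $C$ depends only on $\alpha$ and $\delta$.
\end{thm}

If $r$ is of order $n$ and $\gamma\to0$, the loss is $o(n)$ whenever $\sqrt n\ll K\ll n$. Up to rescaling, $t_i$ is the probability that $\Rej$ rejects $i$ once the fold of $i$ is replaced by uniform noise. No stability of $\Rej$ is needed, because this replacement is statistically undetectable for $K\gg\sqrt n$. The square root cannot be lowered.

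\begin{thm}[Few folds do not suffice]\label{thm:few}
Fix $\alpha,\delta,\eta\in(0,1)$ and $B>0$, and let $K=o(\sqrt m)$. There are finite families of models in $\Md$, each model having $(1+o(1))n$ expected alternatives with $n$ proportional to $m$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item One procedure rejects all alternatives and has $\mathrm{FDP}\le\alpha$ and $R\le r:=2n$, with probability tending to one uniformly over the family.
\item For every partition into $K$ folds and all honest thresholds with $\sum_it_i\le Br$, the expected number of true discoveries, averaged over the family, is at most $(\eta+o(1))n$.
\end{enumerate}
\end{thm}

\section{Further relations to previous work}\label{sec:further}
Definition~\ref{def:stepup} combines honesty with known devices: reshaping \citep{BR}, the e-BH procedure \citep{WR} and its randomized refinements \citep{XR,BB}. Our contribution is its completeness. The gap between Assumptions~\ref{as:ind} and~\ref{as:cond} is analogous to the gap between classical and no-signalling correlations in physics \citep{PR}. The proof of Theorem~\ref{thm:sharp} uses a weighted form of the counting argument of \citet{KST}. Null rejection probabilities of an arbitrary procedure, obtained by resampling one coordinate, are used by \citet{LFL} to estimate its FDR. Theorem~\ref{thm:many} resamples a whole fold and uses these probabilities as thresholds. Theorem~\ref{thm:few} rests on classical random coding bounds \citep{Shannon,Hayashi}.

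\section{Discussion}\label{sec:disc}
\citet{IH} suggest revisiting the upstream analysis when independent folds cannot be found. Theorems~\ref{thm:fwer}--\ref{thm:hier} support this advice: with only marginally valid p-values, no procedure can learn weights. Any method that does so must assume more, either about the dependence or about the alternatives.

Our results have three limitations. First, power is compared in models with independent noise, and in mixtures of them. Some such restriction is needed. For example, rejecting a prespecified cluster of $k$ hypotheses when its largest p-value is at most $k\alpha/m$ controls the FWER, and gains a factor $k$ if the p-values in a cluster are identical. The theorems concern learning where the signal is, and do not rule out gains of this kind. Second, for $K\ge2$, Theorem~\ref{thm:fdr}(b) requires the competitor to divide its discoveries stably between the folds. Third, the models in Theorems~\ref{thm:sharp} and~\ref{thm:few} are designed worst cases. We do not know how much of the factor $K$ can be recovered in applications, or whether a similar gain is possible for the FWER by using the large p-values.

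\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplement}

\section{Proofs for FDR control under dependence}
\subsection{Two preliminary lemmas}
Let $\tau=\sqrt\delta$, so that $\pi=(1-\delta)(1-\tau)$. By refining the grid, we may assume that $\tau$ is a grid point. Let $\mathcal F$ be the set of non-increasing densities $f\ge1-\delta$ on $[0,1]$. It contains all marginal densities of models in $\Md$. Write $e_i(p)$ for the expectation of $\ind(i\in\Rej)/R$ at the data $p$, taken over the randomization of $\Rej$.

\begin{lem}\label{lem:extend}
Let $f\in\mathcal F$, and let $s:[0,\tau]\to[0,\kappa]$ be measurable. Put $v=(\pi-\int_0^\tau sf)/(1-\tau)$, and extend $s$ by $s=v/f$ on $(\tau,1]$. Then $\int_0^1sf=\pi$, and $\kappa\le s\le1$ on $(\tau,1]$.
\end{lem}

\begin{proof}
The first claim holds by the choice of $v$. Since $v\le\pi/(1-\tau)=1-\delta\le f$, we have $s\le1$. Next, $\int_\tau^1f\ge\pi$, so $\int_0^\tau sf\le\kappa(1-\pi)$. By~\eqref{eq:kappa}, this gives $v(1-\tau)\ge\pi-\kappa(1-\pi)=\kappa$. The function $f-(1-\delta)$ is non-negative and non-increasing with integral $\delta$, so it is at most $\delta/\tau=\tau$ on $(\tau,1]$. On this interval, therefore, $f\le1+\tau\le1/(1-\tau)$ and $s\ge\kappa$.
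\end{proof}

An \emph{imitation} for fold $\ell$ is a family $a=(f_i,s_i)_{i\in I_\ell}$ of pairs as in Lemma~\ref{lem:extend}. A random imitation is \emph{feasible} if
\begin{equation}\label{eq:feasible}
\EE\int_0^gs_if_i\le\pi g\qquad\text{for all $i\in I_\ell$ and all grid points $g\le\tau$.}
\end{equation}

\begin{lem}\label{lem:imitate}
Let $\Rej$ control the FDR at level $\alpha$ under Assumption~\ref{as:ind}, and let $L\subset[K]$. Independently for each $\ell\in L$, draw a feasible random imitation, and then independent p-values $P_i\sim f_i$, $i\in I_\ell$. Hold the other folds constant. Then
\[
\EE\sum_{\ell\in L}\sum_{i\in I_\ell}s_i(P_i)\,e_i(P)\le\alpha.
\]
\end{lem}

\begin{proof}
Given the imitations and the data, put each $i\in\bigcup_{\ell\in L}I_\ell$ into a set $N$ independently with probability $s_i(P_i)$. Given only the imitations, the pairs $(P_i,\ind(i\in N))$ are independent, and $\PP[i\in N]=\pi$ by Lemma~\ref{lem:extend}. Hence $N$ is independent of the imitations.

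Now condition on $N$ alone. The folds remain independent, and for $i\in N$ the density of $P_i$ is $\EE[s_if_i]/\pi$. For a grid point $g\le\tau$, \eqref{eq:feasible} gives $\PP[P_i\le g\mid N]\le g$. On $(\tau,1]$ the density is the constant $\EE[v_i]/\pi$. This is at least $1$, by~\eqref{eq:feasible} at $g=\tau$. So the same inequality holds at grid points $g>\tau$.

Rounding all p-values up to the grid does not change $\Rej$. Given $N$, the rounded p-values satisfy Assumption~\ref{as:ind} with $\Hnull=N$. Thus $\EE[\sum_{i\in N}e_i(P)\mid N]\le\alpha$. Take expectations, and use that $i\in N$ has probability $s_i(P_i)$ given the imitations and the data.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdr}}
\emph{Part (a).} Fix $\ell$ and one of the finitely many rounded values $y$ of $P_{-\ell}$. For an imitation $a$, let $\bar e_i(p)$ be the mean of $e_i$ when $P_i=p$, the other p-values of the fold have densities $f_j$, and $P_{-\ell}=y$. This function does not depend on the $s_j$. For $i\in I_\ell$ and grid points $g\le\tau$, define
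\[
u(a)=\sum_{i\in I_\ell}\int_0^1s_i\bar e_if_i,\qquad C_{ig}(a)=\int_0^gs_if_i-\pi g.
\]
Consider the convex hull of the finite-dimensional vectors $(u(a),C(a))$. Its points correspond to random imitations with finite support. By Lemma~\ref{lem:imitate}, every point with $C\le0$ has $u\le\alpha$. An imitation with all $s_i=0$ on $[0,\tau]$ has $C<0$ in every coordinate, which is Slater's condition. Hence there are multipliers $\lambda_{ig}\ge0$ such that $u(a)-\sum_{i,g}\lambda_{ig}C_{ig}(a)\le\alpha$ for all $a$.

Put $h_i(p)=\sum_g\lambda_{ig}\ind(p\le g)$. This function is non-increasing and vanishes on $(\tau,1]$. The last inequality becomes
\begin{equation}\label{eq:dual}
\sum_{i\in I_\ell}\int_0^1s_i(\bar e_i-h_i)f_i\le\alpha-\pi\sum_{i\in I_\ell}\int_0^1h_i=:\kappa\beta_\ell.
\end{equation}
Given any model in $\Md$, choose $s_i=\kappa\,\ind(\bar e_i>h_i)$ on $[0,\tau]$. On $(\tau,1]$ we have $s_i\ge\kappa$ and $h_i=0$. So the left side of~\eqref{eq:dual} is at least $\kappa\sum_i\int(\bar e_i-h_i)_+f_i$. This proves the inequality in (a), and also that $\beta_\ell\ge0$. Finally, $\kappa\le\pi$ gives $\beta_\ell+\sum_i\int h_i\le\alpha/\kappa$.

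\medskip\noindent\emph{Part (b).} Before rescaling, put $\Psi_\ell=\beta_\ell+\sum_{i\in I_\ell}\min\{h_i(P_i),1/r\}$ and $M_\ell=\EE[\Psi_\ell\mid P_{-\ell}]$. For $i\in I_\ell$,
\[
\EE\Big[\frac{\ind(i\in\Rej,\,R\ge r)}{R}\Bigm|P_i,P_{-\ell}\Big]\le\min\{\bar e_i,1/r\}\le\min\{h_i(P_i),1/r\}+(\bar e_i-h_i(P_i))_+.
\]
By (a), $M_\ell\ge\EE[(R_\ell/R)\ind(R\ge r)\mid P_{-\ell}]$. Jensen's inequality then gives $\sum_\ell\EE(\rho_\ell-M_\ell)_+\le\zeta$.

Given $P_{-\ell}$, the summands $\min\{h_i(P_i),1/r\}$ are independent and lie in $[0,1/r]$. So $\Psi_\ell$ has conditional variance at most $M_\ell/r$. Let $A_\ell=\min\{\rho_\ell,M_\ell\}$. If $M_\ell>0$, then $(A_\ell-\Psi_\ell)_+\le(A_\ell/M_\ell)(M_\ell-\Psi_\ell)_+$, because $\Psi_\ell\ge0$. Therefore
\[
\EE[(A_\ell-\Psi_\ell)_+\mid P_{-\ell}]\le A_\ell/\sqrt{M_\ell r}\le\sqrt{\rho_\ell/r},
\]
and the left side is zero if $M_\ell=0$. Summing over the folds gives $\EE(1-\Psi(r))_+\le\zeta+\sqrt{K/r}$. The rescaled procedure makes at least $r$ discoveries if $\Psi(r)\ge1-\eta$, so Markov's inequality completes the proof.\qed

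\subsection{Proof of Theorem~\ref{thm:hier}}
Apply Lemma~\ref{lem:imitate} with $L=[K]$. Draw the $f_i$ from the prior, and set $s_i=\kappa(1-\delta)/\bar f_i\le\kappa$ on $[0,\tau]$. On this interval $\EE[s_if_i]=\kappa(1-\delta)\le\pi$, so~\eqref{eq:feasible} holds. On $(\tau,1]$ we have $s_i\ge\kappa\ge\kappa(1-\delta)/\bar f_i$. The data generated in the lemma have the law considered in the theorem, and~\eqref{eq:lfdr} follows.

For the second claim we use the rearrangement inequality
\begin{equation}\label{eq:bathtub}
\int_0^1qf\le\int_0^tf,\qquad t=\int_0^1q,
\end{equation}
which holds for measurable $q:[0,1]\to[0,1]$ and non-increasing $f\ge0$. Let $q_i(p)=\PP[i\in\Rej,\,R\le r\mid P_i=p]$ and $t_i=\int q_i$. Then $t_i=\EE[\ind(i\in\Rej,\,R\le r)/\bar f_i(P_i)]$, so~\eqref{eq:lfdr} gives $\sum_it_i\le\alpha'r$. Inequality~\eqref{eq:bathtub} with $f=\bar f_i$ gives the domination.\qed

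\section{Proof of Theorem~\ref{thm:sharp}}
\paragraph{Construction.} We choose a small $t>0$, then a large integer $d$, and let $g\to\infty$. Put $M=2^d$ and $\Lambda=\{1,2,4,\dots,2^{d-1}\}\subset\mathbb Z_M$. The differences of ordered pairs of distinct elements of $\Lambda$ are distinct modulo $M$. Let
\[
\mathcal C=\{a\in\mathbb Z_M^K:a_1+\dots+a_K\in\Lambda\}.
\]
Each fold consists of $M$ groups of size $g$, labelled by $\mathbb Z_M$, and of $g'=\lfloor g(1-\phi)/\phi\rfloor$ further hypotheses, called anchors.

There is one model for each $a\in\mathcal C$. In group $a_\ell$ of fold $\ell$, each hypothesis is an alternative with probability $\delta$, and its p-value is then uniform on $[0,t]$. The other groups are null. Each anchor is an alternative with probability $\delta$, and its p-value is then uniform on $[0,m^{-2}]$.

Put $k=\lfloor\delta g\rfloor$, $k'=\max\{\lfloor\delta g'-g^{2/3}\rfloor,0\}$ and $r=K(k+k')$, so that $k/r\to\phi/K$. Let $\hat a_\ell$ be the first group of fold $\ell$ with the largest number of p-values $\le t$. The procedure checks that $\hat a\in\mathcal C$, that each selected group has at least $k$ p-values $\le t$, and that each fold has at least $k'$ anchors with p-value $\le m^{-2}$. If so, it rejects the first $k$ and the first $k'$ of these in each fold. Otherwise it rejects nothing.

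\paragraph{Part (a).} Consider any law satisfying Assumption~\ref{as:ind}. Let $Z_\ell$ be the number of null p-values $\le t$ in group $\hat a_\ell$, divided by $k$ and truncated at $1$. A null anchor is rejected with probability at most $1/m$, so
\[
\mathrm{FDR}\le\frac1m+\frac kr\sum_\ell\EE[Z_\ell\,\ind(\hat a\in\mathcal C)].
\]
For each label $x$ and large $g$, super-uniformity gives $\EE[Z_\ell\,\ind(\hat a_\ell=x)]\le gt/k\le\varepsilon:=2t/\delta$. Call $x$ heavy for fold $\ell$ if $\PP[\hat a_\ell=x]>\sqrt\varepsilon$, and light otherwise. There are at most $1/\sqrt\varepsilon$ heavy labels, so they contribute at most $\sqrt\varepsilon$ to $\EE[Z_\ell]$. Let $D$ be the number of folds that select a light label. Since $D\le1+\binom D2$,
\[
\sum_\ell\EE[Z_\ell\,\ind(\hat a\in\mathcal C)]\le K\sqrt\varepsilon+1+\sum_{\ell<\ell'}\PP[\hat a\in\mathcal C,\ \hat a_\ell\text{ and }\hat a_{\ell'}\text{ light}].
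\]

Fix $\ell<\ell'$, condition on the other labels, and let $z$ be their sum. Let $\mu$ and $\nu$ be the laws of $\hat a_\ell$ and $\hat a_{\ell'}$ restricted to light labels. Write $x\sim y$ if $x+y+z\in\Lambda$. Because the folds are independent, the conditional probability of the event above is $w=\sum_{x\sim y}\mu(x)\nu(y)$. For $y\ne y'$, at most one $x$ satisfies both $x\sim y$ and $x\sim y'$, since $y-y'$ determines the two elements of $\Lambda$ involved. By the Cauchy--Schwarz inequality,
\[
w^2\le\sum_{y,y'}\nu(y)\nu(y')\,\mu\{x:x\sim y,\ x\sim y'\}\le\sum_y\nu(y)^2+\max_x\mu(x)\le2\sqrt\varepsilon.
\]
Hence $\mathrm{FDR}\le1/m+(k/r)(1+K\sqrt\varepsilon+K^2\varepsilon^{1/4})$, whatever the value of $d$. This is at most $\phi/K+\eta$ for small $t$ and large $g$. We also take $t$ so small that $\varepsilon\le\eta/2$.

\paragraph{Part (b).} In model $a$, the fraction of p-values $\le t$ tends to $\delta+(1-\delta)t$ in group $a_\ell$ and to $t$ in the other groups. By Chebyshev's inequality, each fold has at least $k'$ alternative anchors with probability tending to one. So all checks pass with probability tending to one. The number of alternatives is $(1+o_\PP(1))r$, and the number of false discoveries is at most $(\varepsilon+o_\PP(1))r$. This gives (b).

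\paragraph{Part (c).} Draw $a$ uniformly from $\mathcal C$, and then the data from model $a$. Condition on the set of alternative anchors, whose size is $S=(1-\phi+o_\PP(1))r$, and declare \emph{all} other hypotheses null. Given the labels and p-values of the other folds, $a_\ell$ is uniform on $d$ values. So each declared null has conditional density at most $1/q$, where $1/q:=1+\delta/(td)$.

Independently for each fold, overwrite all its p-values by $1$ with probability $1-q$. The resulting law satisfies Assumption~\ref{as:cond}. With probability $q^K$ nothing is overwritten, and therefore
\[
q^K\,\bar\EE\big[(R'-S)_+/R'\big]\le\alpha'.
\]
Choose $d$ so large that $q^K\ge1-\eta$. The expectation is then at most $\alpha'+\eta$. On the event $R'\ge r$, the ratio is at least $1-S/r=\phi-o_\PP(1)$. If $\phi=1$, then $S=0$ and the ratio equals $\ind(R'\ge1)$.\qed

\section{Proofs under independence}
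\subsection{Proof of Theorem~\ref{thm:many}}
Let $\mathcal A=\Rej$ if $R\le r$, and $\mathcal A=\emptyset$ otherwise. Put $\varepsilon=1/K$, $\varepsilon'=\varepsilon/(1-\delta)$ and $b=\varepsilon'\alpha r$. For a fold $I$, let $P^I$ be the data with the coordinates in $I$ replaced by fresh uniform variables, which are labelled null. For $i\in I$, define
\[
u_i=\PP[i\in\mathcal A(P^I)\mid I,(P_j)_{j\notin I}],\qquad U=\sum_{i\in I}u_i,\qquad t_i=u_i\min\{1,b/U\}.
\]
These thresholds do not depend on the model. They are honest and have fold budget $b$.

\paragraph{The replacement is undetectable.} After averaging over $I$, the labelled coordinates of $P^I$ are independent. The $i$-th one has $\chi^2$-divergence $\varepsilon^2(1/\pi_{0,i}-1)$ from $(H_i,P_i)$. The Kullback--Leibler divergence is additive and is bounded by the $\chi^2$-divergence. By Pinsker's inequality, the two labelled data sets are within total variation distance $\Delta=\varepsilon\sqrt{n/(1-\delta)}$. Since $|\mathcal A|\le r$,
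\[
\textstyle\sum_i\big(\PP[i\in\mathcal A(P)]-\PP[i\in\mathcal A(P^I)]\big)_+\le r\Delta.
\]

\paragraph{Power before rescaling.} Condition on $I\setminus\{i\}$ and on the p-values outside $I\cup\{i\}$. Let $q(p)$ be the probability that $i\in\mathcal A(P^I)$ when its $i$-th coordinate equals $p$. Then $\int q$ is the value that $u_i$ takes if $i\in I$. The $i$-th coordinate has the non-increasing density $(1-\varepsilon)f_i+\varepsilon$, whose distribution function is at most $F_i$. By~\eqref{eq:bathtub},
\[
\PP[i\in\mathcal A(P^I)]\le\EE[F_i(u_i)]=\PP[P_i\le u_i].
\]

\paragraph{The cost of rescaling.} Let $X=|\mathcal A(P^I)\cap I|$, so that $U$ is a conditional mean of $X$. Condition on $P^I$, its labels and the randomization of $\mathcal A$. The events $i\in I$ are then independent, with probability at most $\varepsilon'$ for nulls and zero for alternatives. So $X$ has conditional variance at most $\varepsilon'r$. Its conditional mean is at most $\varepsilon'r$ always, and at most $b$ if the FDP of $\mathcal A(P^I)$ is at most $\alpha$. By Jensen's inequality,
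\[
\EE(U-b)_+\le\EE(X-b)_+\le\sqrt{\varepsilon'r}+\varepsilon'r(\gamma+\Delta)\le b\xi,\qquad\xi:=\frac{\sqrt{K/r}+\gamma+\Delta}{\alpha}.
\]
Let $w=1-\min\{1,b/U\}$ and $D=\sum_{i\in I}(1-\pi_{0,i})$. By concavity and the bound $F_i(u)\le u+1-\pi_{0,i}$,
\[
\sum_{i\in I}\{F_i(u_i)-F_i(t_i)\}\le w(U+D)\le(U-b)_++\varepsilon n\,\frac{(U-b)_+}{b}+(D-\varepsilon n)_+.
\]
The mean and the variance of $D$ are both at most $\varepsilon n$. Taking expectations and summing over the $K$ folds, rescaling loses at most $(Kb+n)\xi+\sqrt{Kn}$ expected discoveries. Add $r\Delta$ and use $\sqrt{Kn}\le(n+r)\sqrt{K/r}$.\qed

\subsection{Proof of Theorem~\ref{thm:few}}
We recall the two coding bounds \citep{Shannon,Hayashi}, with their short proofs.

\begin{lem}\label{lem:code}
Let $(\theta,Z)$ take finitely many values. Let $Q$ be the law of $Z$, and put $\iota=\log\{\PP(Z\mid\theta)/Q(Z)\}$. Draw a code of $M$ independent copies of $\theta$, and generate $Z$ from a uniformly chosen codeword. For $x>0$, in expectation over the code:
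\begin{enumerate}[label=(\roman*),nosep]
\item the codeword can be recovered from $Z$ with error probability at most $\PP[\iota\le\log M+x]+e^{-x}$;
\item the law of $Z$ given the code is within total variation distance $\PP[\iota>\log M-x]+e^{-x/2}$ of $Q$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), return a codeword with $\iota>\log M+x$. By Mark's inequality in its usual form $\PP[W>w]\le\EE[W]/w$, applied to $W=e^{\iota}$, each other codeword qualifies with probability at most $e^{-x}/M$. For (ii), the distance equals $\EE_Q(1-L)_+$, where $L(z)$ is the average of $e^\iota$ over the code. Let $L'\le L$ keep only the terms with $\iota\le\log M-x$. For each $z$, $L'(z)$ has mean at most $1$ and variance at most $e^{-x}$. The $Q$-average of $1-\EE L'(z)$ is $\PP[\iota>\log M-x]$.
\end{proof}

\paragraph{Construction.} Put $t=\alpha\delta/2$, choose $d\ge2$ with $2B\delta/(td)\le\eta$, and set $n=\delta m/d$. A vector $\theta\in\{0,1\}^m$ defines the model with $1-\pi_{0,i}=\delta\theta_i$ and alternatives uniform on $[0,t]$. The indicators $Y_i=\ind(P_i\le t)$ are sufficient for $\theta$.

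Under the reference law, the $\theta_i$ are independent Bernoulli$(1/d)$. The information densities $\iota_i$ of the pairs $(\theta_i,Y_i)$ are then independent, identically distributed and bounded, with mean $J>0$. Put $\omega=(\sqrt m/K)^{1/3}$, so that $\omega\to\infty$ and $\omega\le m^{1/6}$. Draw a code of size $M=\lceil\exp(mJ-\omega\sqrt m)\rceil$ from the reference law. We use Lemma~\ref{lem:code} with $x=\sqrt m$.

By (i) and Chebyshev's inequality, $\theta$ can be recovered from $Y$ with average error probability $o(1)$.

Next, take a set $I$ with $|I|\ge\omega^2\sqrt m$, an index $i\in I$, and $Z=(\theta_i,(Y_j)_{j\notin I})$. Its information density has mean at most $mJ-J\omega^2\sqrt m+O(1)$ and variance $O(m)$. By (ii), its expected distance from the reference law is $o(1)$, uniformly in $(I,i)$. Changing one codeword changes this distance by at most $1/M$. By McDiarmid's inequality, it exceeds its mean by $1/m$ with probability at most $\exp(-2M/m^2)$. This permits a union bound over the at most $m2^m$ pairs $(I,i)$.

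Hence there is a code for which all these distances are $o(1)$, and for which all but a fraction $o(1)$ of the codewords have decoding error $o(1)$ and $\sum_i\theta_i=(1+o(1))m/d$. Discard the exceptional codewords, which changes each distance by $o(1)$. The remaining ones form the family.

\paragraph{Part (a).} Decode $\theta$, and reject all $i$ with $\hat\theta_i=1$ and $P_i\le t$. If decoding is correct, all alternatives are rejected. By the law of large numbers, there are $(1+o_\PP(1))n$ of them, and at most $(t/\delta+o_\PP(1))n=(\alpha/2+o_\PP(1))n$ false discoveries.

\paragraph{Part (b).} Condition on the partition and on any independent randomization. Folds of size less than $\omega^2\sqrt m$ contain at most $K\omega^2\sqrt m=m/\omega=o(m)$ hypotheses in total.

For $i$ in a larger fold, put $w_i=\min\{t_i/t,1\}$. This is a function of the other folds, which are independent of $\theta_i$ under the reference law. By the total variation bound and the sufficiency of $Y$, we have $\EE[\theta_iw_i]\le\EE[w_i]/d+o(1)$ on average over the family, uniformly in $i$. The expected number of true discoveries is therefore
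\[
\delta\sum_i\EE[\theta_iw_i]\le\frac\delta d\cdot\frac{Br}{t}+o(m)\le(\eta+o(1))n.
\]
This proves (b).\qed

\end{document}
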